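# The Number of Time Points Needed for Continuous Time Service Network Design

Claude

*Autonomous unpublished manuscript*

Freight carriers save money by timing dispatches so that shipments share trailers. The leading exact algorithms for this planning problem take their bounds from partially time-expanded networks. These networks stay small in experiments, but the known guarantee allows them to grow to full size. We ask: "How many time points are needed to prove a given optimality gap?" Suppose that each shipment may use at most $h$ legs and that the horizon is at most $n$ times the shortest travel time, where $n$ is the encoding length of the instance. For every fixed $h\ge5$ and every fixed positive gap of at most 1%, the worst-case answer is $n^{\Theta(\log n)}$, although the full network can be exponentially large. Travel times and due times are respected exactly. An iterative refinement algorithm attains the upper bound, which becomes polynomial on networks of bounded in-degree. Neither assumption can be dropped. For the linear programming relaxation neither is needed, and we give a fully polynomial time approximation scheme.

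*Key words:* service network design, dynamic discretization discovery, time-expanded network, worst-case analysis

## 1. Introduction

Two shipments can share a trailer only if they are at the same terminal at the same time. Service network design models usually express this on a time-expanded network, whose size grows with the precision of the clock. Boland et al. (2017) solve the Continuous Time Service Network Design Problem (CTSNDP) on a *partially* time-expanded network instead. Arrival times are rounded down to the available time points, which gives a relaxation, and points are added until the gap closes. The method is now called dynamic discretization discovery (DDD).

In their experiments with one-minute data and a 1% optimality tolerance, the final network has at most 4% of the nodes of the full one. Their bound on the number of iterations, however, is the size of the full network. The reason for using the method thus rests on a question that has been studied empirically: **How many time points are needed to prove a given optimality gap?**

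Ordinary rounding arguments do not answer it. Cost is discontinuous in the time data, since a delay of one unit can destroy a consolidation. Delays also pass from shipment to shipment through shared trailers, along chains much longer than the path of any one shipment.

Let $H$ be the horizon, $\tau_{\min}$ the shortest travel time, $\mathcal N$ the set of locations, and $n$ the encoding length. We make four contributions.

1. If shipments use at most $h$ legs, then $O(|\mathcal N|H/\tau_{\min})+n^{O((h/\varepsilon)\log n)}$ time points suffice to prove a gap of $\varepsilon$. They can be listed in advance, and a simple refinement rule achieves the same bound (Theorem 1).
2. The logarithm in the exponent is necessary. With five legs and $H/\tau_{\min}\le n$, a gap of 1% can require $n^{\Omega(\log n)}$ time points, however they are chosen (Theorem 2).
3. The limit on legs is necessary. Without it, a gap of 20% can require $\Omega(H/\log H)$ time points, and no quasi-polynomial bound holds, even if $H/\tau_{\min}=O(\log H)$ (Theorem 3).
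4. With no limit on legs or on the horizon, a refinement algorithm approximates the linear programming bound of the full network within a factor $1+\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$ (Theorem 4).

The first three results count time points and iterations. They do not bound the effort of solving the integer programs, which are NP-hard even without time.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 presents the algorithm, Section 5 the lower bounds, and Section 6 the linear programming result. Section 7 concludes.

## 2. Literature review

Boland et al. (2017) also ask whether a small set of time points can be fixed a priori. They show that it suffices to take available times plus travel times of walks, a set that can be exponentially large. Theorem 1 answers this question when legs are limited and a positive gap is accepted.

Later work has improved the relaxation and the refinement step. Marshall et al. (2021) work with time intervals, and Van Dyk and Koenemann (2023) and Helber (2026) attach time points to arcs. Shu et al. (2025) describe the conflicts in a relaxed solution by paths that are too long. Closest to our question, Wüllner and Helber (2026) and Helber et al. (2026) seek a smallest discretization that removes a given set of conflicts, prove this NP-hard, and give exact methods. We study how large a discretization must be to close the gap. We know of no earlier quasi-polynomial upper bound or matching lower bound.

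For flows over time, Fleischer and Skutella (2007) obtain networks of polynomial size by stretching the horizon by a factor $1+\varepsilon$. Here no due time may be relaxed. Solving linear programs in the early iterations was suggested by Boland et al. (2017) and pursued by Hewitt (2019). With one commodity the linear program is essentially a restricted shortest path problem, for which Hassin (1992) gave an approximation scheme.

We borrow several tools. Section 4 uses region growing (Garg et al. 1996, Leighton and Rao 1999). Section 5 uses the density argument for depth-robust graphs of Erdős et al. (1975), local decoding of Hadamard and polynomial codes (see Katz and Trevisan 2000), and convexity to force unique paths, as in Hesse (2003). The averaging in Section 6 is in the spirit of regret arguments (Arora et al. 2012).

## 3. Problem description

Each arc $a$ of a flat network $(\mathcal N,\mathcal A)$ has a positive integer travel time $\tau_a$, a trailer capacity $u_a$, a cost $f_a>0$ per trailer, and a cost $c_a>0$ per unit of freight. Commodity $k\in\mathcal K$ has quantity $q_k$, origin $o_k$, destination $d_k$, and nonnegative integer available and due times $e_k$ and $l_k$. Let $H=\max_k l_k$. Numbers are encoded in binary, and waiting is free.

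A *plan* gives each commodity $k$ a walk $a_1,\dots,a_p$ from $o_k$ to $d_k$ with $p\le h$, together with nonnegative integer times $t_1,\dots,t_p$, where $t_1\ge e_k$. Leg $j$ uses the *dispatch* $(a_j,t_j)$. A dispatch on arc $a$ that carries a total quantity $q$ costs $f_a\lceil q/u_a\rceil+c_aq$.

Put $t_{p+1}=l_k$. The *slack* of leg $j$ is $t_{j+1}-t_j-\tau_{a_j}$. If it is negative, we call $(t_{j+1},\,t_j+\tau_{a_j}]$ a *missed interval* at the head of $a_j$. A plan is *feasible* if it has no missed interval. We assume that a feasible plan exists and let $z$ be the least cost of one. Cycles in a feasible plan can be replaced by waiting, so $h=|\mathcal N|-1$ gives the unrestricted CTSNDP.

A *discretization* $\mathcal T$ consists of finite sets $\mathcal T_i$ of nonnegative integers with $0\in\mathcal T_i$, $e_k\in\mathcal T_{o_k}$, and $l_k\in\mathcal T_{d_k}$. Its size is $|\mathcal T|=\sum_i|\mathcal T_i|$. Let $\lfloor t\rfloor_i$ be the largest point of $\mathcal T_i$ that is at most $t$.

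The partially time-expanded network has nodes $(i,t)$ for $t\in\mathcal T_i$, and holding arcs between consecutive nodes of a location. For every $a=(i,j)$ and $t\in\mathcal T_i$ it has a timed arc from $(i,t)$ to $(j,\lfloor t+\tau_a\rfloor_j)$. These are the networks with the early-arrival and longest-feasible-arc properties of Boland et al. (2017). With $e$ ranging over the timed arcs, the relaxation SND($\mathcal T$) is
$$z(\mathcal T)=\min\Big\{\sum_e f_ey_e+\sum_{k,e}c_eq_kx^k_e\ :\ \sum_kq_kx_e^k\le u_ey_e\ \ \forall e,\quad \sum_ex_e^k\le h\ \ \forall k\Big\},$$
where $y$ is a nonnegative integer vector and $x^k$ is a binary unit flow from $(o_k,e_k)$ to $(d_k,l_k)$.

**Definition 1.** For $0<\varepsilon\le1$, let $\kappa_\varepsilon=\min\{|\mathcal T|:z\le(1+\varepsilon)z(\mathcal T)\}$.

Boland et al. (2017) also require the true duration of each path to be at most $l_k-e_k$. Theorems 1–3 hold with or without this requirement. The upper bound treats every solution of SND($\mathcal T$), and the plans used for the lower bounds meet the requirement.

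Call a plan *$\mathcal T$-admissible* if no missed interval at any location $i$ contains a point of $\mathcal T_i$.

**Lemma 1.** *The least cost of a $\mathcal T$-admissible plan is $z(\mathcal T)$. In particular, $z(\mathcal T)\le z$.*

*Proof.* Admissibility says that $\lfloor t_j+\tau_{a_j}\rfloor_i\le\lfloor t_{j+1}\rfloor_i$ for every leg, where $i$ is the head of $a_j$. Taking a path in the support of each $x^k$ therefore turns a solution into an admissible plan of no greater cost.

Conversely, round every dispatch time of an admissible plan down to a time point. The inequalities persist, so the legs become timed arcs that can be joined by holding arcs. Delete any cycles. Legs that shared a dispatch still do, so the cost does not increase. Q.E.D.

**Lemma 2.** *Suppose that $H+1\in\mathcal T_i$ for all $i$ and $l_k+1\in\mathcal T_{d_k}$ for all $k$. Then, in an admissible plan, every last leg has nonnegative slack and every leg arrives by time $H$. If each $\mathcal T_i$ also contains the multiples of $\tau_{\min}$ in $[0,H]$, then the dispatch times of each commodity strictly increase.*

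*Proof.* A missed interval of a last leg would contain $l_k+1$. If $t_{j+1}\le H$ and leg $j$ arrived after $H$, its missed interval would contain $H+1$. Backward induction gives the first claim. The interval $(t_j,t_j+\tau_{a_j}]$ contains a multiple $g\le H$ of $\tau_{\min}$, and admissibility forces $g\le t_{j+1}$. Q.E.D.

Let $\mathcal T^0$ be the smallest discretization meeting all the hypotheses of Lemma 2. Then
$$|\mathcal T^0|\le 3|\mathcal K|+|\mathcal N|(H/\tau_{\min}+2).$$

The ratio $H/\tau_{\min}$ does not grow when time is measured more finely, and a term of this order is unavoidable. Take a directed triangle with unit travel times, unit fixed costs, ample capacity, and negligible variable costs. Give each pair of consecutive arcs a commodity with window $[0,H]$. Every feasible plan needs four dispatches. Dispatching the three arcs at $t$, $t+1$, and $t+2$, where $t\le H-3$, misses only the interval $(t,t+3]$. Hence $\kappa_{0.2}\ge\lfloor H/3\rfloor$. Such cyclic conflicts are among those treated by Marshall et al. (2021).

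## 4. An algorithm with a quasi-polynomial guarantee

The *roundest* point of an interval of positive integers is the one divisible by the highest power of two. Our algorithm refines at such points. It uses a polynomial time procedure, Repair, described in Section 4.2.

**Algorithm 1** Refine-and-Repair

1. Set $\mathcal T=\mathcal T^0$.
2. Solve SND($\mathcal T$) and extract an admissible plan.
3. Apply Repair. If the result is feasible, return it.
4. Otherwise, for every missed interval of the plan from Step 2, add its roundest point at its location. Go to Step 2.

### 4.1. A sufficient set of time points

Let $\Gamma$ be the largest in-degree in the flat network, and set
$$\nu=h|\mathcal K|,\qquad J=\min\{\nu,\,1+\lfloor\log_2H\rfloor\},\qquad R=h+\Big\lfloor\frac{3h}{\varepsilon}\ln(J+1)\Big\rfloor .$$
Write $\tau(P)$ for the total travel time of a walk $P$.

**Definition 2.** An integer $g\in[1,H]$ belongs to $\mathcal T_i^*$ if there are a commodity $k$, a walk $P$ from $i$ to $d_k$ with between $1$ and $R$ arcs, and a divisor $\delta\in\{1,2,4,\dots\}$ of $g$, such that
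$$|g-(l_k-\tau(P))|\le4\nu R\delta .$$

Thus $\mathcal T^*$ surrounds the latest departure time of each short walk with a grid that becomes geometrically coarser with distance. There are at most $|\mathcal K|R\Gamma^R$ pairs $(k,P)$. Each contributes at most $8\nu R+1$ points for each $\delta$. Hence
$$|\mathcal T^*|\le M:=9h|\mathcal K|^2R^2\,\Gamma^R(1+\log_2H).$$

**Lemma 3.** *Let $\mathcal T\supseteq\mathcal T^0$. Applied to a $\mathcal T$-admissible plan, Repair multiplies the cost by at most $1+\varepsilon$. Its output is feasible unless the input has a missed interval, at some location $i$, whose roundest point lies in $\mathcal T_i^*$.*

We first derive the main result and then prove the lemma.

**Theorem 1.** *Consider any instance with leg limit $h$, and let $0<\varepsilon\le1$.*

*(a) If $\mathcal T\supseteq\mathcal T^0\cup\mathcal T^*$, every solution of SND($\mathcal T$) can be converted in polynomial time into a feasible plan of at most $1+\varepsilon$ times its cost. Hence $\kappa_\varepsilon\le|\mathcal T^0|+M$.*

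*(b) Algorithm 1 stops within $M+1$ iterations, with $|\mathcal T|\le|\mathcal T^0|+\nu M$ and a feasible plan of cost at most $(1+\varepsilon)z(\mathcal T)$.*

*Here $M=n^{O((h/\varepsilon)\log n)}$. If $h$, $\varepsilon$, and $\Gamma$ are fixed, $M$ is polynomial in $n$.*

*Proof.* In (a), no missed interval contains a point of $\mathcal T^*$, so Lemmas 1 and 3 apply. In (b), every iteration that does not stop adds a point of $\mathcal T^*$. That point is new, because missed intervals contain no point of the current discretization. Each iteration adds at most $\nu$ points. The estimates of $M$ follow from $J\le n$ and $\Gamma^R\le\Gamma^h(J+1)^{(3h/\varepsilon)\ln\Gamma}$. Q.E.D.

The iteration bound remains valid if Step 4 adds further points. The rule can therefore be combined with any other rule that only adds points.

### 4.2. Repairing a plan

Repair delays the dispatches just downstream of each missed connection. It stops the delay from spreading by running some dispatches twice, once with the delay and once without. Misses of different magnitudes are treated separately.

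Let $V$ be the set of dispatches in the plan, so $|V|\le\nu$. Give them distinct ranks $r(v)\in\{1,\dots,\nu\}$ in order of nondecreasing time. Let $w(v)$ be the trailer cost of $v$, and let $W=w(V)$.

A *link* $(v,v')$ is a pair of dispatches used consecutively by some commodity. Its slack $\sigma(v,v')$ is the slack of the first of the two legs. By Lemma 2, $r(v)<r(v')$.

A link with $\sigma<0$ has *scale* $\delta$, the power of two with $\delta\le-\sigma<2\delta$. At most $J$ scales occur. For each of them, let $S_\delta$ be the set of heads of links of scale $\delta$. Call a link *$\delta$-tight* if $-2\delta<\sigma<2\nu\delta$. Let $\operatorname{dist}_\delta(v)$ be the least number of links on a directed path of $\delta$-tight links from $S_\delta$ to $v$, or infinity if there is none.

**Algorithm 2** Repair

1. Set $\beta(v)=0$ for all $v$.
2. For each scale $\delta$ that occurs, in decreasing order:
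   - Let $F(\rho)=W/J+w(\{v:\beta(v)=0,\ \operatorname{dist}_\delta(v)\le\rho\})$.
   - Let $\rho_\delta$ be the least $\rho\in\{0,h,2h,\dots\}$ with $F(\rho+h)\le(1+\varepsilon/2)F(\rho)$.
   - Let $Y_\delta=\{v:\beta(v)=0,\ \rho_\delta<\operatorname{dist}_\delta(v)\le\rho_\delta+h\}$.
   - Set $\beta(v)=\delta$ for all $v$ with $\beta(v)=0$ and $\operatorname{dist}_\delta(v)\le\rho_\delta$.
3. For each commodity, with dispatches $v_1,\dots,v_p$, set $\gamma_1=\beta(v_1)$ and
$$\gamma_{j+1}=\begin{cases}\max\{\gamma_j,\beta(v_{j+1})\}&\text{if }\sigma(v_j,v_{j+1})<2\nu\gamma_j,\\ \beta(v_{j+1})&\text{otherwise.}\end{cases}$$
Delay its leg $j$ by $2r(v_j)\gamma_j$.

*Proof of Lemma 3.* We begin with three facts.

First, $W/J\le F\le W+W/J$. The choice of $\rho_\delta$ thus gives $(1+\varepsilon/2)^{\rho_\delta/h}\le J+1$. As $\ln(1+\varepsilon/2)\ge\varepsilon/3$,
$$\rho_\delta+h\le R.\tag{1}$$

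Second, every dispatch in $S_\delta$ ends with $\beta\ge\delta$. Therefore
$$\sigma(v,v')<0\quad\Longrightarrow\quad\sigma(v,v')>-2\beta(v').\tag{2}$$

Third, along every commodity,
$$\gamma_j=\delta>0\quad\Longrightarrow\quad\operatorname{dist}_\delta(v_j)\le\rho_\delta+j-1.\tag{3}$$
This is clear if $\gamma_j=\beta(v_j)$. Otherwise $\gamma_{j-1}=\delta>\beta(v_j)$ and $\sigma(v_{j-1},v_j)<2\nu\delta$. By (2) this link is $\delta$-tight, and (3) follows by induction.

*Cost.* Suppose that a leg on dispatch $v$ has $\gamma_j=\delta>\beta(v)$. Then $\beta(v)$ was still zero after scale $\delta$ had been processed, so $\operatorname{dist}_\delta(v)>\rho_\delta$. By (3), $v\in Y_\delta$. Thus $v$ is split into at most $1+|\{\delta:v\in Y_\delta\}|$ dispatches, each with trailer cost at most $w(v)$. Variable costs are unchanged. The cost rises by at most
$$\sum_\delta w(Y_\delta)\le\frac\varepsilon2\sum_\delta\Big(\frac WJ+w(\beta^{-1}(\delta))\Big)\le\varepsilon W .$$

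*Connections.* A link $(v_j,v_{j+1})$ of slack $\sigma$ has new slack
$$\sigma+2r(v_{j+1})\gamma_{j+1}-2r(v_j)\gamma_j.$$
This is nonnegative if $\sigma\ge2\nu\gamma_j$. Otherwise $\gamma_{j+1}\ge\gamma_j$. Since ranks increase along links, the new slack is then at least $\sigma+2\gamma_{j+1}$, which is nonnegative by (2). Available times are respected because no leg moves earlier.

*Due times.* Suppose that commodity $k$ is now late. By Lemma 2, its last leg has $\gamma_p=\delta>0$ and had slack in $[0,2\nu\delta)$. By (1) and (3), a path of $\delta$-tight links through at most $R$ dispatches leads from some $v\in S_\delta$ to $v_p$. Let $v$ leave location $i$ at time $t$.

The arcs of these dispatches form a walk $P$ from $i$ to $d_k$. The quantity $l_k-\tau(P)-t$ is the sum of the slacks of the links on the path and the slack of the last leg. Hence
$$|l_k-\tau(P)-t|<2\nu R\delta .$$

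Since $v\in S_\delta$, there is a missed interval $(t,t+\mu]$ at $i$ with $\delta\le\mu<2\delta$. It contains a multiple of $\delta$, so its roundest point $g$ is a multiple of $\delta$. Moreover, $1\le g\le H$ and
$$|g-(l_k-\tau(P))|<(2\nu R+2)\delta\le4\nu R\delta.$$
Thus $g\in\mathcal T_i^*$. Q.E.D.

## 5. Lower bounds

Both constructions in this section have many cheap infeasible plans, and one time point excludes at most one of them. All capacities equal the total quantity, so each dispatch needs one trailer. Auxiliary notation is local to each subsection.

### 5.1. Five legs

**Theorem 2.** *For every $L\ge2$ there is an instance of encoding length $n=2^{O(L)}$, with an acyclic flat network and $H/\tau_{\min}\le n$, such that $\kappa_{0.01}\ge2^{L^2}$ for every leg limit $h\ge5$.*

The instance hides a missed connection at a time determined by $L$ digits. Chains of consolidations add these digits one at a time before the connection and remove them after it. The chains are so redundant that duplicating a small fraction of the dispatches cannot break them all. We first describe a system of constraints and then realize it in a network.

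**Positions.** Let $D=2^L$, $B=3LD$, and $w_p=B^{D-p}$. A *position* $p\in\{1,\dots,D-1\}$ has *level* $r$ if it is an odd multiple of $2^r$. It *expires* at $\bar p=p+2^{r+1}\le3D/2$. It is *alive* at a *column* $v\in\{1,\dots,2D\}$ if $p\le v<\bar p$.

Call a column $m$ with $D/2\le m<D$ a *start*. Exactly one position of each level $0,\dots,L-1$ is alive at $m$. Their expiries are distinct, being odd multiples of different powers of two. List these positions as $p_1,\dots,p_L$ in order of expiry, and define sets of columns, depending on $m$, by
$$I_0=\{m\},\qquad I_i=[\bar p_i,\bar p_{i+1})\quad(0<i<L),\qquad I_L=[3D/2,\,2D].$$

Among the positions $p\le m$, exactly $p_{i+1},\dots,p_L$ are alive at each column of $I_i$. Also,
$$|I_i|\ge(\bar p_i-m)/2\qquad(0<i<L).\tag{4}$$
Indeed, let $r$ be the smaller of the levels of $p_i$ and $p_{i+1}$. Both expiries are multiples of $2^r$, so $|I_i|\ge2^r$. One of them is at most $m+2^{r+1}$, so $\bar p_i-m\le2^{r+1}$.

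**Constraints.** A *service* is a pair $u=(\ell,b)$ with layer $\ell\in\{\pm1,\dots,\pm4D\}$ and address $b=(b_0,\dots,b_{L-1})\in\{0,1\}^L$. There are $S=8D^2$ services. Column $v$ consists of the layers $\pm(2v-1)$ and $\pm2v$. Write $-u=(-\ell,b)$.

Each service is to receive a label $\lambda(u)\in\{0,\dots,D-1\}$ and an integer offset $\xi(u)$. With $\oplus$ denoting bitwise exclusive or, the constraints are as follows.

- **(C1)** For all $v,b,b'$: $\ \xi(2v,b')\ge\xi(2v-1,b)$ and $\xi(-2v,b')\le\xi(1-2v,b)$.
- **(C2)** Take a start $m$, an index $1\le i\le L$, and columns $v\in I_{i-1}$ and $v'\in I_i$. Let $u=(2v,b)$ and $u'=(2v'-1,b')$, where $b$ and $b'$ differ exactly in the coordinate given by the level of $p_i$. Then
$$\xi(u')\ge\xi(u)-(\lambda(u)\oplus\lambda(u'))\,w_{p_i}-Dw_{m+1},$$
$$\xi(-u')\le\xi(-u)-(\lambda(-u)\oplus\lambda(-u'))\,w_{p_i}+Dw_{m+1}.$$
- **(C3)** For every start $m$ and all $b,b'$: $\ \xi(2m-1,b')\ge\xi(1-2m,b)+w_m$.
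- **(C4)** Services in columns $v\ge3D/2$ have offset zero.
- **(C5)** If the addresses of $u_1,u_2$ differ exactly in coordinate $r$, and so do those of $u_3,u_4$, then $\lambda(u_1)\oplus\lambda(u_2)=\lambda(u_3)\oplus\lambda(u_4)$.

**Lemma 4.** *If fewer than $D^2/12$ services are deleted, together with the constraints involving them, the remaining system has no solution.*

*Proof.* Call a column *bad* if one of its layers loses at least $D/2$ services, and *good* otherwise. Fewer than $D/6$ columns are bad.

Call a start $m$ *blocked* if at least a third of some interval $[m,v]$ of columns is bad. Repeatedly take the smallest blocked start not yet covered, together with such an interval. This covers the blocked starts by disjoint intervals of total length less than $D/2$. So some start $m$ is not blocked.

Column $m$ is then good. For $0<i<L$, inequality (4) shows that $I_i$ makes up at least a third of $[m,\bar p_{i+1})$, so $I_i$ contains a good column. So does $I_L$, which has more than $D/2$ columns. Choose a good column in each $I_i$.

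Between consecutive chosen columns, the pairs $(u,u')$ in (C2) form a perfect matching of two layers of size $D$. At least one pair survives, and likewise on the negative side.

Suppose that a solution exists. By (C5), the surviving pairs at step $i$, on either side, all have the same exclusive or of labels, say $y_i$. Put $Y=\sum_iy_iw_{p_i}$. Take surviving services $u^+$ in layer $2m-1$ and $u^-$ in layer $1-2m$. Applying (C1) and (C2) alternately along the chosen columns, and ending with (C4), gives
$$\xi(u^+)\le Y+LDw_{m+1},\qquad \xi(u^-)\ge Y-LDw_{m+1}.$$
Then (C3) yields $w_m\le2LDw_{m+1}=\tfrac23w_m$, a contradiction. Q.E.D.

**Lemma 5.** *For $X\in\{0,\dots,D-1\}^L$, give the service $(\ell,b)$ in column $v$ the label $\bigoplus_{r:b_r=1}X_r$ and the offset*
$$\mu_v(X)=\sum_{p\text{ alive at }v}X_{\operatorname{level}(p)}\,w_p .$$
*All constraints other than (C3) hold.*

*Proof.* Constraints (C1), (C4), and (C5) are immediate. In (C2), the exclusive or of the labels is $X_{\operatorname{level}(p_i)}$. The contribution of the positions $p\le m$ falls by exactly $X_{\operatorname{level}(p_i)}w_{p_i}$ from $\mu_v$ to $\mu_{v'}$. Since $B\ge D$, the positions $p>m$ contribute between $0$ and $Dw_{m+1}$ to each offset. Both inequalities follow. Q.E.D.

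*Proof of Theorem 2.* Put $Z=B^D$ and $H=3Z(8D+2)$. A service $u$ in layer $\ell$ has nominal time $\theta_u=3Z(\ell+4D+1)$. For each service and each label, create a *main arc* with its own two end nodes, travel time $Z$, and fixed cost $1$.

Every commodity has its own origin and destination, attached to main arcs by arcs of travel time $Z$. Its window is $[0,H]$ and its quantity is $1$ unless stated otherwise. There are two types.

*Cover commodities.* For a set $E$ of main arcs, join an origin to the tails of $E$ and join the heads of $E$ to a destination. The commodity must use an arc of $E$, and any one arc suffices.

- For each service $u$, create such a commodity with $E$ the main arcs of $u$. If (C4) applies to $u$, give it the window $[\theta_u-Z,\theta_u+2Z]$.
- For each constraint (C5) and each labeling of its services that violates it, create such a commodity. Here $E$ consists of the main arcs of these services whose labels differ from that labeling.

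*Pair commodities.* Each inequality in (C1)–(C3) has the form
$$\xi(u')\ge\xi(u)+\varphi(\lambda(u),\lambda(u')),$$
where $u$ lies in a lower layer than $u'$ and $|\varphi|\le Z$. Merge the inequalities on the same pair by taking the pointwise maximum of $\varphi$.

For each such pair and all labels $\lambda,\lambda'$, add a *connector* from the head of main arc $(u,\lambda)$ to the tail of main arc $(u',\lambda')$. Its travel time is
$$\theta_{u'}-\theta_u-Z+\varphi(\lambda,\lambda')\ge Z.$$
Create one commodity whose origin is attached to the main arcs of $u$ and whose destination is attached to those of $u'$. The *span* of this commodity and of these connectors is the difference of the two layers.

*Costs.* Let $\eta=10^{-5}/|\mathcal K|$ and $Q=2S/\eta$. A pair commodity of span $s$ has quantity $Q^s$. A connector of span $s$ has unit cost $\eta Q^{-s}$, and all other arcs have unit cost $\eta Q^{-8D}$. Arcs that are not main arcs have fixed cost $\eta$.

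The network is acyclic. It has $D^{O(1)}$ arcs and commodities, and all numbers have $D^{O(1)}$ bits. Also $H/\tau_{\min}=24D+6\le n$. The three-leg paths of cover commodities and the five-leg paths of pair commodities fit within their windows, so the instance is feasible.

*Feasible plans are expensive.* Suppose that a feasible plan costs less than $S+D^2/12$. A pair commodity that does not use one of its own connectors uses one of smaller span, at a cost of at least $\eta Q=2S$. Hence each uses one of its own.

Every service has at least one dispatch on its main arcs, so fewer than $D^2/12$ services have more than one. Delete those. The single dispatch of any other service $u$ defines a label $\lambda(u)$ and a time $\theta_u+\xi(u)$. The pair commodities enforce (C1)–(C3) on these services, and the cover commodities enforce (C4) and (C5). This contradicts Lemma 4. Thus $z\ge S+D^2/12=\frac{97}{96}S$.

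*Small discretizations admit cheap plans.* For a vector $X$, dispatch each service once, on the arc and with the offset given by Lemma 5. These offsets lie in $[0,Z]$. Route all commodities over these dispatches on three or five legs, leaving the origin just in time and leaving the head of each main arc at once. The cost is at most $S+10\eta|\mathcal K|=S+10^{-4}$.

The only missed intervals come from (C3). They lie at locations in the layers $2m-1$ and have the form
$$\big(\theta+\mu_m(X),\ \theta+\mu_m(X)+w_m\big],$$
where $\theta$ is the nominal time of the layer. For fixed $m$, the numbers $\mu_m(X)$ are distinct multiples of $w_m$, because their base-$B$ digits determine $X$. Each time point therefore excludes at most one of the $D^L=2^{L^2}$ plans.

If $|\mathcal T|<2^{L^2}$, one of them is admissible. Then $1.01\,z(\mathcal T)\le1.01(S+10^{-4})<z$. Q.E.D.

Theorems 1 and 2 together give the following.

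**Corollary 1.** *Fix $h\ge5$ and $0<\varepsilon\le0.01$. Among instances with leg limit $h$, encoding length at most $n$, and $H/\tau_{\min}\le n$, the largest value of $\kappa_\varepsilon$ is $n^{\Theta(\log n)}$.*

### 5.2. No limit on legs

**Theorem 3.** *For every $m\ge1$ there is an unrestricted CTSNDP instance of encoding length $n=2^{O(m^2)}$, with an acyclic flat network and $H/\tau_{\min}=O(\log H)$, in which every path of a commodity has $h=2^{m+1}+3$ legs and*
$$\kappa_{0.2}\ge\max\Big\{2^h,\ \frac{H}{9\log_2H}\Big\}.$$

In particular, $\kappa_{0.2}\ge n^{\Omega(h/\log^2h)}$ on these instances, and $\kappa_{0.2}$ is not quasi-polynomial in $n$.

*Proof.* Let $s=2^m$, choose a prime $p$ with $36ms^2<p\le72ms^2$, and identify $\mathbb F_p$ with $\{0,\dots,p-1\}$. Put $Z=p^s$ and $H=(6s+3)Z-1$.

Let $Q_1,\dots,Q_s$ be the points of $\{0\}\times\{0,1\}^m$ in $\mathbb F_p^{m+1}$. Let $\Omega$ be the set of points with nonzero first coordinate, numbered by $i(P)\in\{1,\dots,|\Omega|\}$. Let $\Lambda=s|\Omega|^2+1$.

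A *route* is a pair $(P,b)\in\Omega\times\mathbb Z_\Lambda^2$, and $U$ is the number of routes. For $1\le j\le s$, the $j$th *cell* of this route consists of the index $j$, the line through $P$ and $Q_j$, and the tag $b+j\,(i(P),i(P)^2)\in\mathbb Z_\Lambda^2$. Every cell belongs to exactly $p-1$ routes, one for each point of its line other than $Q_j$.

A *label* of a cell is a polynomial function of degree at most $m$ on its line. Two distinct labels agree in at most $m$ points.

*The network.* For every cell of index $j$ and every label $g$, create an inbound arc and an outbound arc. Their travel times are $2Z+g(Q_j)p^{j-1}$ and $2Z-g(Q_j)p^{j-1}$, respectively, and each has fixed cost $(p-1)/(2sU)$. For every route and every value $y\in\mathbb F_p$, create a central arc with travel time $Z$ and fixed cost $1/U$. All these arcs have their own end nodes.

For each route $(P,b)$, consider in order the inbound arcs of its cells $s,\dots,1$, then its central arcs, and then the outbound arcs of its cells $1,\dots,s$. Join arcs in consecutive groups by a connector of travel time $Z$ whenever their values agree. Here an arc with label $g$ has value $g(P)$.

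Each route has two unit commodities with window $[0,H]$. Their private origins and destinations are attached by arcs of travel time $Z$. The first commodity enters at the inbound arcs of cell $s$ and exits after the central arcs. The second enters at the central arcs and exits after the outbound arcs of cell $s$. All remaining costs are so small that they total less than $0.01$ in any plan. Every path of a commodity has $2s+3$ legs and fits within the window.

*Commodities stay on their routes.* A commodity of route $(P,b)$ passes through cells $1$ and $s$ of that route. Let the $s-1$ connectors between them belong to routes whose points have numbers $i_1,\dots,i_{s-1}$. Comparing tags gives
$$\sum_j i_j=(s-1)\,i(P),\qquad\sum_j i_j^2=(s-1)\,i(P)^2.$$
These equations hold modulo $\Lambda$, and hence over the integers. Thus $\sum_j(i_j-i(P))^2=0$. A cell belongs to only one route with point $P$, so all these connectors belong to $(P,b)$.

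*Feasible plans cost at least $5/2$.* Suppose that one costs less. The central arcs cost at least $1$ in total, and so do the inbound and outbound arcs together. Each of these two totals is therefore below $3/2$. In particular, fewer than half of the routes have more than one central dispatch.

Choose a route uniformly at random, and let $N_j$ be the number of dispatches on the arcs of its $j$th cell. The cost bound gives $\sum_j\mathbb E N_j<3s$. Given the $j$th cell, $P$ is uniform over $p-1$ points. The probability that two distinct labels used in this cell agree at $P$ is therefore at most
$$\min\Big\{1,\frac{N_j^2m}{p-1}\Big\}\le N_j\sqrt{\frac m{p-1}}\le\frac{N_j}{6s}.$$
So such a coincidence occurs in some cell for fewer than half of the routes.

Take a route with one central dispatch and no coincidence. Its two commodities carry the same value, so they use the same label $g_j$ in every cell. Put $X=\sum_jg_j(Q_j)p^{j-1}$. The central dispatch leaves no earlier than $(3s+1)Z+X$. From then on, the second commodity needs time $(3s+2)Z-X$. It arrives after $H$, a contradiction.

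*Cheap plans.* Given $X\in\{0,\dots,Z-1\}$, choose a multilinear polynomial $G$ in the last $m$ coordinates with $X=\sum_jG(Q_j)p^{j-1}$. In each cell use the restriction of $G$ as the label, and on route $(P,b)$ use the central arc of value $G(P)$.

Start all first commodities at time $0$, without waiting on the inbound arcs. Dispatch the central arcs at time $(3s+1)Z+X-1$. Bring the second commodities there on time, and let all commodities continue without waiting. Each chosen arc is dispatched once, so the cost is below $2.01$. The second commodities arrive at time $H$, and every missed interval contains just one integer, $(3s+1)Z+X$.

If $|\mathcal T|<Z$, one of these plans is admissible, and $1.2\,z(\mathcal T)<5/2\le z$. Finally, $Z\ge2^{2s+3}$ and $s\le\log_2H$, so $Z\ge H/(6s+3)\ge H/(9\log_2H)$. Also $\tau_{\min}=Z$, so $H/\tau_{\min}<6s+3$. Q.E.D.

## 6. The linear programming relaxation

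The lower bounds depend on integrality. In this section there is no leg limit. Let $z_{LP}$ be the value of the linear programming relaxation on the full network, which has all times $0,\dots,H$ and true travel times, strengthened by the inequalities $x_e^k\le y_e$.

Let LP($\mathcal T$) be the same linear program on a partially time-expanded network, with one addition: each commodity sends at most one unit in total on the timed arcs entering any location. Its value is at most $z_{LP}$. To see this, decompose a solution on the full network into paths and replace repeated visits to a location by waiting. Then round down as in Lemma 1, adding up the values of $y$ on arcs that merge.

**Algorithm 3** Bisect

1. Let $\mathcal T$ be the smallest discretization that has $H+1$ at every location and $l_k+1$ at each $d_k$. Set $\theta=\varepsilon/(4|\mathcal N|)$, $b=\lceil\log_2(H+1)\rceil$, and $I=\lceil b/\theta\rceil$.
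2. Repeat the following $I$ times. Solve LP($\mathcal T$). For all consecutive points $t<t'$ of a set $\mathcal T_i$ with $t'-t\ge2$, add $\lfloor(t+t')/2\rfloor$ to $\mathcal T_i$ if some commodity sends more than $\theta$ into $(i,t)$ on timed arcs.

**Theorem 4.** *For every instance and $0<\varepsilon\le1$, Algorithm 3 uses $O(|\mathcal N|b/\varepsilon)$ iterations and $O(|\mathcal K||\mathcal N|^3b/\varepsilon^2)$ time points. The largest value $\underline z$ that it finds satisfies $\underline z\le z_{LP}\le(1+\varepsilon)\underline z$. A solution of the full linear program of cost at most $(1+\varepsilon)\underline z$ can be computed in time polynomial in $n$ and $1/\varepsilon$.*

*Proof.* In one iteration, a commodity causes at most $1/\theta$ additions at each location. This gives the size bound.

Decompose the flows of each iteration into paths, discarding cycles. By the first part of Lemma 2, every leg of such a path, taken with its true travel time, is an arc of the full network. Let $(\bar x,\bar y)$ be the average over the iterations of these path flows and of the corresponding values of $y$. It satisfies the capacity and strengthening inequalities and costs at most $\underline z$.

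Fix $k$. In the full network, give the timed arcs capacities $\bar x^k$ and the holding arcs infinite capacity. A finite cut separating $(o_k,e_k)$ from $(d_k,l_k)$ has source side $\{(i,t):t\ge s_i\}$ for some thresholds $s_i\in\{0,\dots,H+1\}$. Each path either has a leg that crosses this cut, or has a missed interval containing $s_i$ at some location $i$.

In the second case, $s_i$ lies strictly between two consecutive points of the current $\mathcal T_i$, and the path enters $(i,\lfloor s_i\rfloor_i)$ on a timed arc. For fixed $i$, such paths have total weight at most $1$ in any iteration. If their weight exceeds $\theta$, the interval around $s_i$ is bisected, which can happen at most $b$ times. Their average weight is thus at most $\theta+b/I\le2\theta$.

Every cut therefore has capacity at least $1-2\theta|\mathcal N|=1-\varepsilon/2$. After dividing $(\bar x,\bar y)$ by $1-\varepsilon/2$, a unit flow of each commodity fits within these capacities. The resulting solution costs at most $(1+\varepsilon)\underline z$. It is found by maximum flow computations on the support of $\bar x^k$, with runs of holding arcs merged. These networks have polynomial size. Q.E.D.

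## 7. Conclusions and Future Work

For a fixed leg limit of at least five, a fixed positive gap of at most 1%, and $H/\tau_{\min}\le n$, the worst-case number of time points is $n^{\Theta(\log n)}$. Refining at roundest points attains this bound, so no refinement rule can do better by more than a constant factor in the exponent. Without a leg limit, nearly every point in time, up to a logarithmic factor, may be needed. The linear programming bound can always be approximated with polynomially many points.

These are asymptotic statements. At $\varepsilon=0.01$ the exponent in Theorem 1 is far too large to predict network sizes in practice, and we have not tested the algorithms. We have not determined how the exponent must depend on $\varepsilon$, or whether the original refinement rule alone has a similar guarantee. Repair and Bisect both rely on free waiting, so holding costs and storage limits remain to be studied.

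## References

Arora, S., E. Hazan, S. Kale. 2012. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing* **8** 121–164.

Boland, N., M. Hewitt, L. Marshall, M. Savelsbergh. 2017. The continuous-time service network design problem. *Operations Research* **65**(5) 1303–1321. We follow the preprint version.

Erdős, P., R. L. Graham, E. Szemerédi. 1975. On sparse graphs with dense long paths. *Computers & Mathematics with Applications* **1** 365–369.

Fleischer, L., M. Skutella. 2007. Quickest flows over time. *SIAM Journal on Computing* **36**(6) 1600–1630.

Garg, N., V. V. Vazirani, M. Yannakakis. 1996. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing* **25**(2) 235–251.

Hassin, R. 1992. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research* **17**(1) 36–42.

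Helber, A. 2026. Arc-based dynamic discretization discovery for continuous-time service network design. Report, RWTH Aachen.

Helber, A., O. Bachtler, T. Wüllner. 2026. Optimal refinement in dynamic discretisation discovery for continuous-time service network design. arXiv:2609.39269.

Hesse, W. 2003. Directed graphs requiring large numbers of shortcuts. *Proceedings of SODA*, 665–669.

Hewitt, M. 2019. Enhanced dynamic discretization discovery for the continuous time load plan design problem. *Transportation Science* **53**(6) 1731–1750.

Katz, J., L. Trevisan. 2000. On the efficiency of local decoding procedures for error-correcting codes. *Proceedings of STOC*, 80–86.

Leighton, T., S. Rao. 1999. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM* **46**(6) 787–832.

Marshall, L., N. Boland, M. Savelsbergh, M. Hewitt. 2021. Interval-based dynamic discretization discovery for solving the continuous-time service network design problem. *Transportation Science* **55**(1) 29–51.

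Shu, S., Z. Xu, R. Baldacci. 2025. New dynamic discretization discovery strategies for continuous-time service network design. Preprint.

Van Dyk, M., J. Koenemann. 2023. Sparse dynamic discretization discovery via arc-dependent time discretizations. arXiv:2305.19176.

Wüllner, T., A. Helber. 2026. Finding minimal discretizations in dynamic discretization discovery for continuous-time service network design. Report, RWTH Aachen.
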